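\documentclass{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\gap}{gap}
\newcommand{\R}{\mathbb R}
\newcommand{\cL}{\mathcal L}
\newcommand{\cB}{\mathcal B}
\newcommand{\cA}{\mathcal A}
\newcommand{\cP}{\mathcal P}
\newcommand{\cZ}{\mathcal Z}

\title{Smooth saddle point problems have no cheap reformulation\\ as smooth convex minimization problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We ask whether a convex-concave saddle point problem can be replaced by one smooth convex minimization problem with inexpensive gradients. For a linear coupling between proximable functions, we give an exact replacement on which the usual accelerated gradient method has the optimal rate. Our main result is that no such replacement exists for general smooth couplings. Every deterministic, dimension-free reformulation needs a number of gradient calls per evaluation, or a number of bits of precision, that is polynomial in the conditioning. This holds whatever auxiliary variables are introduced and however the saddle point is recovered from them.
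\end{abstract}

\section{Introduction}

Fercoq~\cite{Fer25} recently proposed to solve convex-concave saddle point problems by minimizing their self-centered smoothed duality gap, an optimality measure from~\cite{Fer23}. Once we have a minimization problem, we may hope to use acceleration, line search and quasi-Newton methods. However, this gap is only weakly convex. In~\cite{Fer25} it is therefore modified along the iterations, and each algorithm gets a new analysis. This leaves a basic question. Can a convex-concave problem be reduced to a \emph{single smooth convex} minimization problem, whose gradients cost about as much as the original ones?

For the problems $\min_x\max_y f(x)+\langle Ax,y\rangle-g^*(y)$ studied in~\cite{Fer25}, the answer is yes. We give an elementary convex function with a Lipschitz gradient that vanishes exactly on the saddle points and has no smoothing parameter. Accelerated gradient descent on it has the optimal rate $O(1/k)$, and restarts give linear convergence under an error bound (Theorem~\ref{thm:linear}).

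Our main result is that for general smooth couplings the answer is no, even under strong convexity-concavity (Theorem~\ref{thm:main}). Suppose that the constants of the problem and the inverse of the target accuracy are bounded by $K$. Then any reformulation needs either $K^c$ gradient calls \emph{for one evaluation} or $K^c$ bits of precision, where $c>0$ is an absolute constant. The new variables may live in any vector space, and the map that recovers the saddle point may be arbitrary. Thus smooth min-max optimization is separated from minimization already in the convex setting, where both are solved in polynomial time.

The usual complexity lower bounds do not imply this. The new problem is allowed to be very badly conditioned, so all the work could be hidden in its minimization. Nor can we argue on the shape of its objective, since we know nothing about its variables. We only use the fact that minimizers can be averaged, and we show that this forces the objective to take exponentially large values.

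\paragraph{Other related works}
Merit functions for variational inequalities have a long history, surveyed in~\cite{PMP16}. The duality gap is convex, but evaluating it means solving an optimization problem. Fukushima's regularized gap~\cite{Fuk92} is cheap but not convex in general.

When the problem has more structure, convex reformulations are available. Smoothing~\cite{Nes05,TDFC18} gives one for each target accuracy when the coupling is linear. For conic programs, Lan, Lu and Monteiro~\cite{LLM11} minimize the violation of the optimality conditions, and our function for linear couplings extends their idea. The rates that we get from it have the same order as those of restarted primal-dual methods~\cite{AHLL23}. Conic representable saddle functions can be dualized with the help of auxiliary variables~\cite{JN22,SLB24}. Theorem~\ref{thm:main} shows that these techniques have no black-box counterpart with a smooth objective.

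The lower bounds of~\cite{OX21,ZHZ22} count the gradients needed to solve a convex-concave problem. Those of~\cite{DSZ21,BCCH26} separate min-max problems from minimization without convexity, and~\cite{SA25} separates quadratic min-max problems from variational inequalities by a constant factor. We know of no earlier lower bound for reformulations with arbitrary auxiliary variables.

Our proof borrows four tools: the resisting oracle of~\cite{NY83} with the local smoothing of~\cite{GN15}, the hiding of random directions in high dimension as in~\cite{WS16}, concentration of measure as a pigeonhole principle~\cite{GM83}, and interpolation of first-order data~\cite{THG17,KGK26}.

\section{Problem}

We consider $\min_x\max_y\cL(x,y)$, where $\cL$ is convex-concave and has a nonempty set $\cZ_*$ of saddle points. All norms are Euclidean and we write $z=(x,y)$. We set
\[
\gap(z,z')=\cL(x,y')-\cL(x',y),\qquad G_\beta(z)=\sup_{z'}\ \gap(z,z')-\frac\beta2\|z-z'\|^2 .
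\]
So $G_0$ is the duality gap and $G_\beta$ is the self-centered smoothed gap.

The coupling is \emph{linear} if $\cL(x,y)=f(x)+\langle Ax,y\rangle-g^*(y)$, where $f$ and $g$ are closed, proper, convex and proximable. As in~\cite{Fer25}, we then put $F(z)=f(x)+g^*(y)$ and $Mz=(-A^\top y,Ax)$, so that $\gap(z,z')=F(z)-F(z')+\langle Mz,z'\rangle$.

For \emph{general} couplings, let $\cP_K$ be the class of functions on $\R^d\times\R^d$, with $d$ arbitrary, that are $\frac1K$-strongly convex-concave, have a $K$-Lipschitz gradient, and have their saddle point $z_*$ in the ball of radius $K$.

\begin{definition}\label{def}
A \emph{reformulation of $\cP_K$ with cost $n$} consists, for each $d$, of a convex set $W$ in a real vector space, a convex function $\Phi_\cL:W\to[-2^n,2^n]$ for each $\cL\in\cP_K$, and a deterministic algorithm. On input $w\in W$, the algorithm adaptively queries at most $n$ points of norm at most $2^n$, and receives $\cL$ and $\nabla\cL$ there with errors at most $2^{-n}$. It returns an affine function $\ell$ on $W$ and a point $\hat z$. We require the following.
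\begin{itemize}
\item[(R1)] $\ell\le\Phi_\cL$ on $W$ and $\ell(w)\ge\Phi_\cL(w)-1$.
\item[(R2)] If $\Phi_\cL(w)\le\inf\Phi_\cL+10$, then $\|\hat z-z_*\|\le1/K$.
\item[(R3)] For each $\cL$, there is an input $w$ for which exact answers lead to $\inf_W\ell\ge\ell(w)-1$.
\end{itemize}
\end{definition}

The queries are assumed to be Borel functions of the previous answers. Condition (R1) says that the algorithm is an approximate first-order oracle for $\Phi_\cL$, whose tolerance we take as the unit. Condition (R2) says that minimizing $\Phi_\cL$ to about $n$ bits solves the saddle point problem. Condition (R3) is all that we keep from smoothness. It holds at a minimizer when $\Phi_\cL$ is differentiable and $\ell$ is close to its tangent. It also holds for composite objectives with a known nonsmooth term (pass to its epigraph), and it can be arranged whenever the optimal value is known.

Plain convex minimization meets these requirements with one call and $O(\log K)$ bits. For $\cP_K$, a multiple of $G_0$ evaluated by an inner accelerated method has cost $O(K\log K)$.

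Some bound on the precision is needed, because auxiliary variables are very powerful. On the set of finitely supported probability measures, the function $w\mapsto\max_{z\ne z_*}w(\{z\})$ is convex and vanishes only at the Dirac mass at $z_*$. One exact gradient at the heaviest atom suffices to evaluate it. Yet its approximate minimizers say nothing about $z_*$.

\section{Basic properties}

We begin with linear couplings. Let $L\ge\|A\|$ be positive and define
\[
H(z)=\min_{p,q}\Big\{\frac L2\|p-z\|^2+\frac1{2L}\|q-Mz\|^2\ :\ F(p)+F^*(q)\le0\Big\}.
\]
We denote the minimizer by $(p(z),q(z))$.

\begin{proposition}\label{prop:H}
The function $H$ is convex and vanishes exactly on $\cZ_*$. Its gradient $L(z-p(z))+\frac1LM^\top(Mz-q(z))$ is $2L$-Lipschitz. For all $z$ and $z'$,
\[
\gap(p(z),z')\le2\sqrt{LH(z)}\,\|z'\| .
\]
\end{proposition}
\begin{proof}
A point $z$ is a saddle point if and only if $Mz\in\partial F(z)$, that is $F(z)+F^*(Mz)\le\langle z,Mz\rangle=0$. The function $H$ is half a squared distance to a nonempty closed convex set, composed with a linear map of norm at most $\sqrt{2L}$. This gives the first claims. By the Fenchel--Young inequality,
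\[
\gap(p,z')\le F(p)+F^*(q)+\langle Mp-q,z'\rangle\le\big(L\|p-z\|+\|q-Mz\|\big)\|z'\|,
\]
and we conclude with the Cauchy--Schwarz inequality.
\end{proof}

Apart from one product with $M$ and one with $M^\top$, evaluating $\nabla H$ is a scalar search.

\begin{proposition}
Suppose that $0\notin\cZ_*$. Let $\bar z=\prox_{F/L}(0)$, which is nonzero, let $\varrho=\|z\|+\|\bar z\|$ and $0<\delta\le1/2$. We can compute a feasible pair $(p,q)$ such that $(p,q/L)$ is within $6\delta\varrho$ of $(p(z),q(z)/L)$, using $O(\log(1/\delta)+\log\log(e\varrho/\|\bar z\|))$ proximal operators and values of $F$.
\end{proposition}
\begin{proof}
Let $\mathcal F(v)=(F(v_1)+F^*(Lv_2))/L$, which is at least $-\|v\|^2/2$. We look for the projection $\pi$ of $v=(z,Mz/L)$ onto $\{\mathcal F\le0\}$. By Moreau's identity, $v^\lambda=\prox_{\lambda\mathcal F}(v)$ and $\mathcal F(v^\lambda)$ cost two proximal operators and two values of $F$. The point $(\bar z,-\bar z)$ has value $-\|\bar z\|^2$ and is within $\sqrt2\varrho$ of $v$. Hence $\|\pi\|\le3\varrho$, and $\mathcal F(v^\lambda)\le0$ for $\lambda=\varrho^2/\|\bar z\|^2$.

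If $\mathcal F(v^\lambda)\le0$ for $\lambda=\delta^2$, then strong convexity of the proximal problem gives $\|\pi-v^\lambda\|^2\le-2\lambda\mathcal F(v^\lambda)\le\delta^2\|v^\lambda\|^2$, so $\|\pi-v^\lambda\|\le2\delta\|\pi\|$. Otherwise, bisection on $\log\lambda$ finds a feasible $v^\lambda$ with $\lambda_*\le\lambda\le(1+\delta)\lambda_*$, where $\mathcal F(v^{\lambda_*})=0$. Then $\pi=v^{\lambda_*}=\prox_{\lambda\mathcal F}(\pi+\frac{\lambda}{\lambda_*}(v-\pi))$, so $\|v^\lambda-\pi\|\le\delta\|v-\pi\|$.
\end{proof}

For general couplings, we shall need to build functions from first-order data. A \emph{jet} is a triple $P=(z,v,\alpha)$ made of a point, a value and a gradient $\alpha=(\alpha^x,\alpha^y)$. For two jets, we define
\[
E(P_i,P_j)=v_j-v_i-\langle\alpha_i^x,x_j-x_i\rangle-\langle\alpha_j^y,y_j-y_i\rangle .
\]
For the jets of a $\nu$-strongly convex-concave function, bounding its value at $(x_j,y_i)$ from both sides gives $E(P_i,P_j)\ge\frac\nu2\|z_i-z_j\|^2$. Changing the value of one jet by $\delta_0$ and its gradient by $\delta_1$ changes $E$ by at most $|\delta_0|+\|\delta_1\|\,\|z_i-z_j\|$.

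\begin{proposition}\label{prop:interp}
Let $0<\nu\le\Gamma$. Suppose that finitely many jets satisfy, for all $i$ and $j$,
\[
E(P_i,P_j)\ge\nu\|z_i-z_j\|^2,\qquad\|\alpha_i-\alpha_j\|\le\Gamma\|z_i-z_j\| .
\]
Then they are jets of a $\nu$-strongly convex-concave function with a $5\Gamma^2/\nu$-Lipschitz gradient.
\end{proposition}
\begin{proof}
We subtract the jets of $\frac\nu2(\|x\|^2-\|y\|^2)$. The new jets satisfy $E(P_i,P_j)\ge\frac1{2L}\|\alpha_i-\alpha_j\|^2$ with $L=4\Gamma^2/\nu$. Put
\[
x_i'=x_i-\frac{\alpha_i^x}L,\qquad y_i'=y_i+\frac{\alpha_i^y}L,\qquad v_i'=v_i-\frac{\|\alpha_i^x\|^2-\|\alpha_i^y\|^2}{2L}.
\]
The inequality becomes $c_{ji}:=v_i'+\langle\alpha_i^x,x_j'-x_i'\rangle\le v_j'+\langle\alpha_j^y,y_i'-y_j'\rangle$. For $\lambda,\lambda'$ in the simplex, let $x'=\sum_j\lambda_jx_j'$ and $y'=\sum_i\lambda_i'y_i'$, and define
\[
\phi(x,y)=\min_\lambda\max_{\lambda'}\ \sum_{i,j}\lambda_j\lambda_i'c_{ji}+\frac L2\|x-x'\|^2-\frac L2\|y-y'\|^2 .
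\]
The minimum and the maximum commute, so $\phi$ is convex-concave. Adding the inner optimality conditions at two points shows that the optimal $(x',y')$ is a firmly nonexpansive function of $(x,y)$. Thus $\phi$ has the $L$-Lipschitz gradient $L(x-x',y'-y)$. At $z_i$, the definition of $c_{ji}$ and the bound on $c_{ij}$ show that $\lambda=\lambda'=e_i$ is an inner saddle point. So $\phi$ has the jet $P_i$, and we add back the quadratic term.
\end{proof}

\section{Accelerated gradient descent for linear couplings}

Starting from $z_0=\bar z_0=0$ and with $\theta_k=2/(k+2)$, we run
\[
\bar z_{k+1}=\bar z_k-\frac1{2L\theta_k}\nabla H\big((1-\theta_k)z_k+\theta_k\bar z_k\big),\qquad z_{k+1}=(1-\theta_k)z_k+\theta_k\bar z_{k+1}.
\]

\begin{theorem}\label{thm:linear}
Let $R=\dist(0,\cZ_*)$ and $p_k=p(z_k)$. Then $\gap(p_k,z')\le4LR\|z'\|/k$ for all $z'$. If moreover $G_\beta\ge\frac\eta2\dist(\cdot,\cZ_*)^2$ for some $\beta,\eta>0$, then $\dist(p_k,\cZ_*)\le R/2$ as soon as $k\ge160L/\sqrt{\beta\eta}$.
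\end{theorem}
\begin{proof}
Let $z_*$ be the saddle point of least norm. The standard estimate $\theta_k^{-2}H(z_{k+1})+L\|\bar z_{k+1}-z_*\|^2\le LR^2$ for this method~\cite{Tse08} gives $H(z_k)\le4LR^2/k^2$ and $\|z_k-z_*\|\le R$. The first claim follows from Proposition~\ref{prop:H}. Since projections are nonexpansive, we also have $\|p_k-z_*\|\le\sqrt2R$.

If $v\in\partial F(z')-Mz'$, then $\gap(z,z')\ge\langle v,z-z'\rangle$ for all $z$, so $G_\beta(z')\le\|v\|^2/(2\beta)$. Hence $\|v\|\ge\lambda\dist(z',\cZ_*)$ with $\lambda=\sqrt{\beta\eta}$. The resolvent of $\partial F-M$ provides such a pair with $v=\lambda(p_k-z')$ and $\|z'-z_*\|\le\sqrt2R$. Therefore
\[
\dist(p_k,\cZ_*)^2\le4\|p_k-z'\|^2\le\frac4\lambda\gap(p_k,z')\le\frac{40LR^2}{\lambda k}.\qedhere
\]
\end{proof}

To restart, we move the origin to $p_k$, which replaces $F$ by $F(p_k+\cdot)-\langle Mp_k,\cdot\rangle$. This gives linear convergence.

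\section{Hard problems with a general coupling}

In this section, we assume that $\cP_K$ has a reformulation with cost $n$, and we build the problems on which it will fail.

The plan is to run the algorithm at the average of the minimizers of many candidate problems. If its queries rule out only a quarter of the candidates, then $\ell$ is small at the other minimizers, so it must be four times larger on that quarter. We move there and repeat. For a minimization problem, this cannot go on, because function values record how far uphill we have moved. Here we use terms of the form $\psi(x)-\psi(y)$, in which that record cancels.

We take $n$ large and set
\[
T=4n^2,\quad\mu=T^{-2},\quad S=2n(n+1),\quad Q=5nS,\quad m=(n+1)(S+1),\quad\omega=\frac{nQm}\mu,\quad\tau=\frac\mu{n^3Q^2m}.
\]
We write $C$ and $O(\cdot)$ for absolute constants. We write $\Gamma$ for quantities that are bounded by a fixed power of $n$ and do not depend on $r$, $K$ or $d$. We then choose $r=n^{-c_1}$ with $c_1$ large enough to make every term $\Gamma\sqrt r$ below negligible, and $K=n^{c_2}$ with $c_2$ large enough to have $K>\Gamma/r$. For large $n$, we have $4K\le2^n$. Last, we let $d\to\infty$. The notation $o(1)$ refers to this limit, in probability when the quantities are random. We may assume that $\|\hat z\|\le K$.

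\paragraph{Bilinear problems and their certificates}
Let $B$ be the $T\times T$ matrix such that $(Bs)_1=s_1$ and $(Bs)_k=s_k-s_{k-1}$ for $k\ge2$. For $U\in\R^{T\times d}$, we write $Uz=(Ux,Uy)$ and
\[
\cB_U(x,y)=\langle Uy,BUx-e_1\rangle+\frac\mu2\|x\|^2-\frac\mu2\|y\|^2 .
\]
A \emph{Gaussian matrix} is a $T\times d$ matrix with independent $\mathcal N(0,1/d)$ entries.

\begin{lemma}\label{lem:cert}
There are a number $u\ge-2^n-2$ and vectors $\sigma^i=(s^i,t^i)\in\R^{2T}$, $0\le i\le n$, with $\|\sigma^i\|\le2^{n+2}$, $|s^i_T|\ge4^{-n}$ and $s^0_T\ge1/2$, such that the following holds along a sequence of dimensions $d$. There is a countable set $\mathcal U$ of matrices of norm at most $2$, at distance $o(1)$ from a Gaussian matrix. To each $U\in\mathcal U$ are attached $w_U\in W$ and points $p^0,\dots,p^n$ of norm at most $2^{n+1}$ such that:
\begin{itemize}
\item[(i)] $Up^i=\sigma^i+o(1)$ uniformly in $U$, and $\nabla\cB_U(p^0)=0$;
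\item[(ii)] if $\cL\in\cP_K$ has the same jets as $\cB_U$ at $p^0,\dots,p^n$, then $\Phi_\cL(w_U)\le u+2$ and $\inf\Phi_\cL\ge u-1$.
\end{itemize}
\end{lemma}
\begin{proof}
Consider the matrices such that $\|UU^\top-I\|\le d^{-1/4}$. They have Gaussian probability $1-o(1)$ and satisfy $\cB_U\in\cP_K$. Let $p^0$ be the saddle point. When $UU^\top=I$, the vector $s=Ux^0$ solves $(B^\top B+\mu^2I)s=B^\top B\mathbf 1$. As $\|B^{-1}\|\le T$, we get $\|s-\mathbf 1\|\le T^{-3/2}$. By continuity, $(Ux^0)_T\ge1/2$ for large $d$.

Let $w_U$ be given by (R3) for $\cB_U$, and let $\ell_U$ be the output. We move each query of this run by at most $2\cdot4^{-n}$, so as to get points $p^1,\dots,p^n$ with $|(Ux^i)_T|\ge4^{-n}$. If $\cL\in\cP_K$ has the jets of $\cB_U$ at these points, then the answers of the run are correct for $\cL$ up to $4K4^{-n}\le2^{-n}$. So (R1) and (R3) give $\Phi_\cL(w_U)\le\ell_U(w_U)+1$ and $\inf\Phi_\cL\ge\ell_U(w_U)-1$.

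We classify the matrices according to $u=\lfloor\ell_U(w_U)\rfloor$ and to the vectors $Up^i$ rounded to a grid of step $1/d$. The number of classes is polynomial in $d$, so the closure of one class has probability $\pi\ge1/\mathrm{poly}(d)$. By Gaussian concentration~\cite{Led01}, the Frobenius distance from a Gaussian matrix to this class exceeds $(\sqrt{2\ln(1/\pi)}+\lambda)/\sqrt d$ with probability at most $e^{-\lambda^2/2}$. We take for $\mathcal U$ a countable dense subset of the class. Finally, we extract a subsequence along which $u$ is constant and the rounded vectors converge.
\end{proof}

As $k$ goes from $1$ to $T$, the norm of $(s^i_k,\dots,s^i_T)$ decreases from at most $2^{n+2}$ to at least $4^{-n}$. So it is more than halved at most $3n+2$ times. Since $T-1>(n+1)(3n+2)$, there is an index $k\ge2$ at which this happens for no $i$. Let $\Pi$ be the projector onto the coordinates $k,\dots,T$. Then
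\begin{equation}\label{eq:tail}
\Pi e_1=0,\qquad\|\Pi Bs^i\|\le4\|\Pi s^i\|,\qquad\|\Pi B^\top t^i\|\le2\|\Pi t^i\| .
\end{equation}
We write $\Pi\sigma^i=(\Pi s^i,\Pi t^i)$ and $\rho_i=\|\Pi\sigma^i\|>0$.

\paragraph{Candidates}
Let $J$ be an index set divided into \emph{bundles} of $S+1$ indices, named $J_0$ and $J_{l,b}$ for $1\le l\le n$ and $1\le b\le Q$. We call $\bigcup_bJ_{l,b}$ the \emph{block} $l$. A \emph{candidate} is a choice $(b_1,\dots,b_n)$ of one bundle in each block. We identify it with the indicator vector $a\in\R^J$ of $J_0\cup J_{1,b_1}\cup\dots\cup J_{n,b_n}$, so that $\|a\|^2=m$.

From independent Gaussian matrices $\tilde U$ and $\tilde V_j$, $j\in J$, we define
\[
U_0=(I-r^2m\Pi)^{1/2}\tilde U,\qquad V_j=\Pi\tilde V_j,\qquad V_a=\sum_ja_jV_j,\qquad U_a=U_0+rV_a .
\]
We write $Vz=(V_jz)_{j\in J}$. With probability $1-o(1)$, the map $z\mapsto(U_0z,Vz)$ has norm at most $2$, and we work on this event.

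Each $U_a$ is a Gaussian matrix. We select $U_a'\in\mathcal U$ at distance $o(1)$ from $U_a$, as a measurable function of $U_a$ alone. We denote by $w_a$ and $p^i(a)$ the objects attached to $U_a'$. The jets of $\cB_{U_a'}$ at the points $p^i(a)$ are the \emph{certified jets} of $a$.

\begin{lemma}\label{lem:jets}
At $p=p^i(a)$, we have $V_jp=ra_j\Pi\sigma^i+o(1)$ and $U_0p=\sigma^i-r^2m\Pi\sigma^i+o(1)$. The certified jet at $p$ differs from the jet of $\cB_{U_0}$ by a value $\delta_0$ and a gradient $\delta_1$ such that
\[
|\delta_0|\le8r^2m\|\Pi s^i\|\,\|\Pi t^i\|+o(1),\qquad\delta_1=r\big(V_a^\top B^\top t^i,\ V_a^\top Bs^i\big)+O(r^2m\rho_i).
\]
In particular, $|\delta_0|\le Cmr^2\rho_i^2$ and $\|\delta_1\|\le C\sqrt m\,r\rho_i$.
\end{lemma}
\begin{proof}
The matrix $V_j-ra_j\Pi U_a$ is independent of $U_a$, hence of $p$. Its entries are independent and centered, with variance at most $1/d$. So its product with the bounded vector $p$ is $o(1)$, and the first two formulas follow. Dropping the index $i$ and writing $\epsilon=r^2m$, we then have, up to $o(1)$,
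\begin{align*}
\delta_0&=\epsilon\langle\Pi t,Bs\rangle+\epsilon\langle t,B\Pi s\rangle-\epsilon^2\langle\Pi t,B\Pi s\rangle,\\
\delta_1&=\big(rV_a^\top B^\top t+\epsilon U_0^\top B^\top\Pi t,\ \ rV_a^\top Bs+\epsilon U_0^\top B\Pi s\big).
\end{align*}
We conclude with \eqref{eq:tail}, $V_a^\top=V_a^\top\Pi$ and $\|V_a\|\le2\sqrt m$.
\end{proof}

\paragraph{The adversary's functions}
A \emph{piece} is an affine function on $\R^J$ of the form
\[
\pi(\xi)=\xi_{j_1}+\dots+\xi_{j_n}+\lambda(1-\xi_{j_0}),
\]
where $j_l$ is in block $l$, $j_0\in J_0$ and $\lambda\in\{0,n\}$. It is $2n$-Lipschitz. A \emph{list} $\Lambda=(\pi_1,\pi_2,\dots)$ is a sequence of at most $S$ pieces that use disjoint indices. An index is \emph{fresh} if the list does not use it, so each bundle has a fresh index. With $\gamma=1/(8QS)$, we define
\[
\psi_\Lambda(\xi)=\min_{\xi'}\ \max\Big(0,\ \max_\nu\big(\pi_\nu(\xi')-\nu\gamma\big)\Big)+\frac{4n^2}\gamma\|\xi-\xi'\|^2 .
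\]
This Moreau envelope is convex and $2n$-Lipschitz, and its gradient is $\Gamma$-Lipschitz. It lies below the maximum that it smooths, by at most $\gamma/4$. The minimizer $\xi'$ is within $\gamma/(4n)$ of $\xi$.

We also need a Lipschitz version of the scalar product. Fix a smooth $\vartheta:\R_+\to[0,1]$ equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$, and let
\[
h_1(\xi,\zeta)=\vartheta(\|\xi\|/2)\,\vartheta(\|\zeta\|/2)\,\langle\xi,\zeta\rangle+\varphi(\|\xi\|)-\varphi(\|\zeta\|).
\]
The Hessian in $\xi$ of the first term is bounded and vanishes unless $2\le\|\xi\|\le4$, and similarly for $\zeta$. We choose $\varphi$ smooth, convex, zero on $[0,1]$, affine on $[5,\infty)$, and with $\varphi'$ and $\varphi''$ large on $[2,4]$. Then $h_1$ is convex-concave, with bounded first and second derivatives. The function $h=4m\,h_1(\cdot/(2\sqrt m))$ is equal to $\langle\xi,\zeta\rangle$ when $\|\xi\|,\|\zeta\|\le2\sqrt m$.

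A \emph{cluster} is a connected component of the union of the closed balls with centers $\sigma^i$ and radii $2\sqrt r\rho_i$. In each cluster, we pick one center $\sigma=(s,t)$ and put $\rho=\|\Pi\sigma\|$. All the centers of that cluster satisfy
\begin{equation}\label{eq:cluster}
\|\sigma^i-\sigma\|\le8n\sqrt r\rho,\qquad\rho/2\le\rho_i\le2\rho .
\end{equation}
The \emph{readings} of a point $z$ for this cluster are the vectors of $\R^J$ given by
\[
\xi_j=\frac{\langle s,V_jx\rangle}{r\|\Pi s\|^2}\quad\text{if }\|\Pi s\|\ge\tau\rho,\qquad\qquad\eta_j=\frac{\langle t,V_jy\rangle}{r\|\Pi t\|^2}\quad\text{if }\|\Pi t\|\ge\tau\rho .
\]
At least one of them is defined and is $3/(r\rho)$-Lipschitz in $z$. The readings identify the candidate: if $\sigma^i$ is in the cluster, then Lemma~\ref{lem:jets} and \eqref{eq:cluster} show that
\begin{equation}\label{eq:reading}
\text{each reading of }p^i(a)\text{ is within }\Gamma\sqrt r\text{ of }a .
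\end{equation}
To the cluster, we attach the convex-concave function
\[
\Theta(z)=r^2\rho^2\times\begin{cases}
\omega\big(\psi_\Lambda(\xi)-\psi_\Lambda(\eta)\big)&\text{if both readings are defined,}\\
h(\xi,\zeta),\quad\zeta_j=\langle Bs,V_jy\rangle/(r\rho^2),&\text{if }\|\Pi t\|<\tau\rho,\\
h(\zeta,\eta),\quad\zeta_j=\langle B^\top t,V_jx\rangle/(r\rho^2),&\text{if }\|\Pi s\|<\tau\rho.
\end{cases}
\]
By \eqref{eq:tail}, the vectors $\xi$, $\eta$ and $\zeta$ are linear functions of $Vz$ with norm at most $\Gamma/(r\rho)$. Hence
\begin{equation}\label{eq:theta}
|\Theta(z)|\le\Gamma r\rho\|Vz\|,\qquad\|\nabla\Theta\|\le\Gamma r\rho,\qquad\|\nabla^2\Theta\|\le\Gamma\ \text{ a.e.}
\end{equation}
We localize $\Theta$ with the following product over the centers of the cluster, and we sum over the clusters:
\[
\chi(z)=1-\prod_i\Big(1-\vartheta\Big(\frac{\|(U_0z-\sigma^i,Vz)\|}{\sqrt r\rho_i}\Big)\Big),\qquad\cL_\Lambda=\cB_{U_0}+\sum_{\text{clusters}}\chi\Theta .
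\]

\begin{lemma}\label{lem:adv}
The function $\cL_\Lambda$ is $\frac\mu2$-strongly convex-concave, has a $\Gamma$-Lipschitz gradient and belongs to $\cP_K$. If $\|z-p^i(a)\|<\sqrt r\rho/8$, then $U_0z$ lies in the cluster of $\sigma^i$ and $\cL_\Lambda(z)=\cB_{U_0}(z)+\Theta(z)$.
\end{lemma}
\begin{proof}
The functions $\chi$ have disjoint supports. On the support of $\chi$, we have $\|Vz\|\le4\sqrt r\rho$, $\|\nabla\chi\|\le\Gamma/(\sqrt r\rho)$ and $\|\nabla^2\chi\|\le\Gamma/(r\rho^2)$. So \eqref{eq:theta} gives
\[
\|\nabla^2(\chi\Theta)-\chi\nabla^2\Theta\|\le\Gamma\sqrt r\le\mu/2,
\]
which proves the first two claims. The origin is outside the supports, so $\|\nabla\cL_\Lambda(0)\|\le2$ and the saddle point has norm at most $4/\mu$. Finally, for $z$ as in the statement, Lemma~\ref{lem:jets} gives $\|(U_0z-\sigma^i,Vz)\|\le\sqrt r\rho_i$, so $\chi(z)=1$.
\end{proof}

\paragraph{The adversary's answers}
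A \emph{box} is a nonempty set of candidates of the form $\cA=\cA_1\times\dots\times\cA_n$. Block $l$ is \emph{fixed} if $|\cA_l|=1$ and \emph{free} otherwise. We denote by $w_\cA\in W$ the average of $w_a$ over $a\in\cA$.

Given a box and a list, let $\mathcal E\subset\R^J$ be spanned by the candidates in $\cA$ and by the basis vectors of the indices used in $\Lambda$. We let the orthogonal projector $P_{\mathcal E}$ act on the index $j$ of $V$. Replacing $V$ by $P_{\mathcal E}V$ in the formula for $\cL_\Lambda$ defines a function $\bar\cL_{\cA,\Lambda}$.

A \emph{run at $\cA$} starts from a list $\Lambda$ and executes the algorithm on $w_\cA$. We treat the output $\hat z$ as one more query. Each query $q$ is processed in two steps.
\begin{enumerate}
\item If $U_0q$ lies in a cluster, we consider each reading of $q$ in turn. Among the pieces made of fresh indices, we append to $\Lambda$ one that is largest at this reading.
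\item We answer with the value and the gradient of $\bar\cL_{\cA,\Lambda}$ at $q$.
\end{enumerate}
A run appends at most $2(n+1)$ pieces, so a list has room for $n$ consecutive runs.

\begin{lemma}\label{lem:run}
With probability $1-o(1)$, the following holds for every run, every query $q$ of the run, and every list $\Lambda'$ that extends the list with which $q$ was answered.
\begin{itemize}
\item[(i)] The answer is within $2^{-n}$ of the value and the gradient of $\cL_{\Lambda'}$ at $q$.
\item[(ii)] If $U_0q$ lies in a cluster, then $\psi_{\Lambda'}\ge\sum_l\frac1{|\cA_l|}-\frac1{4Q}$ at each reading of $q$.
\end{itemize}
\end{lemma}
\begin{proof}
Fix in advance the box and the successive lists used for the answers. The number of such choices is finite and does not depend on $d$. Each query $q$ is then a function of $U_0$ and $P_{\mathcal E}V$, where $\mathcal E$ is the subspace before $q$ is processed. Indeed, this is true of $w_\cA$ and of the previous answers. Since $(I-P_{\mathcal E})V$ is independent of these matrices, we get $Vq=P_{\mathcal E}Vq+o(1)$. By a union bound, this holds for all the choices at once, hence in every run. It remains true when $\mathcal E$ grows.

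(i) The function $\cL_\Lambda$ depends on $Vz$ only through norms, scalar products and the coordinates used in the list. It is therefore invariant when $Vz$ is reflected through $\mathcal E$. So, at $P_{\mathcal E}Vq$, its gradient with respect to $Vz$ is fixed by $P_{\mathcal E}$. It follows that the jets of $\bar\cL_{\cA,\Lambda}$ and $\cL_\Lambda$ at $q$ differ by $o(1)$.

It remains to see that later pieces do not change the jet of $\psi_\Lambda$ at a reading $\xi$ of $q$. Let $\pi_\nu$ be the piece appended for $\xi$. A later piece $\pi_{\nu'}$ was available at that time, so $\pi_{\nu'}(\xi)\le\pi_\nu(\xi)$. Hence $\pi_{\nu'}-\nu'\gamma\le\pi_\nu-\nu\gamma$ within distance $\gamma/(4n)$ of $\xi$. The minimizer and the minimum in the definition of $\psi_\Lambda(\xi)$ are thus unchanged.

(ii) Take fresh indices $j_0\in J_0$ and $j_b\in J_{l,b}$ for $b\in\cA_l$. The equation $\sum_{b\in\cA_l}\xi_{j_b}=\xi_{j_0}$ holds for each generator of $\mathcal E$, so it holds up to $o(1)$ for the reading $\xi$. Hence each block $l$ has a fresh index $j$ with $\xi_j\ge\xi_{j_0}/|\cA_l|-o(1)$. As $\Sigma=\sum_l1/|\cA_l|$ is at most $n$, we obtain
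\[
\pi_\nu(\xi)\ge\Sigma\,\xi_{j_0}+n\max(1-\xi_{j_0},0)-o(1)\ge\Sigma-o(1).
\]
Finally, $\psi_{\Lambda'}(\xi)\ge\pi_\nu(\xi)-S\gamma-\gamma/4$.
\end{proof}

From now on, we fix a large $d$ and a realization for which the previous estimates hold. A candidate $a\in\cA$ \emph{survives} a run at $\cA$ if, at the end of the run, its bundles in the free blocks contain only fresh indices. The next lemma says that the algorithm has not ruled out any survivor.

\begin{lemma}\label{lem:surv}
Suppose that $\cA$ has a free block and that $a$ survives a run at $\cA$. There is $\cL'\in\cP_K$ that has the certified jets of $a$ and for which all the answers of the run are correct up to $2^{-n}$. Its saddle point is at distance more than $1/K$ from $\hat z$.
\end{lemma}
\begin{proof}
Let $\Lambda$ be the list at the end of the run and $\psi=\psi_\Lambda$. We apply Proposition~\ref{prop:interp} with $\nu=\mu/8$ to the certified jets of $a$ and the jets of $\cL_\Lambda$ at the queries. Its hypotheses hold within each of these two families. So let $P$ be the certified jet at $p=p^i(a)$, let $P'$ be the jet at a query $q$, and put $D=\|p-q\|$. We use the notation of the cluster of $\sigma^i$, and $E$ stands for either of $E(P,P')$ and $E(P',P)$. We are going to show that
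\begin{equation}\label{eq:goal}
D\ge\frac{r\rho}{12nQ}\qquad\text{and}\qquad E\ge\frac\mu8D^2 .
\end{equation}
By Lemmas~\ref{lem:jets} and~\ref{lem:adv} and by \eqref{eq:theta}, the jet $P$ differs from the jet of $\cL_\Lambda$ at $p$ by at most $\Gamma r^2\rho^2$ in value and $\Gamma r\rho$ in gradient. So the first inequality of \eqref{eq:goal} also implies that the gradients of $P$ and $P'$ differ by at most $\Gamma D$.

If $D\ge\sqrt r\rho/8$, then
\[
E\ge\frac\mu4D^2-\Gamma r^2\rho^2-\Gamma r\rho D\ge\Big(\frac\mu4-\Gamma\sqrt r\Big)D^2,
\]
and \eqref{eq:goal} holds.

Suppose now that $D<\sqrt r\rho/8$, so that $\cL_\Lambda=\cB_{U_0}+\Theta$ around $p$ and $q$. Let $n_0$ be the number of fixed blocks. Since $a$ survives, each piece of the list is at most $n_0$ at $a$, so $\psi(a)\le n_0$. Since there is a free block, Lemma~\ref{lem:run}(ii) gives $\psi\ge n_0+\frac3{4Q}$ at the readings of $q$. With \eqref{eq:reading}, we get
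\begin{equation}\label{eq:margin}
\psi(\text{any reading of }q)-\psi(\text{any reading of }p)\ge\frac1{2Q}.
\end{equation}
As $\psi$ is $2n$-Lipschitz and one reading is $3/(r\rho)$-Lipschitz, the first inequality of \eqref{eq:goal} follows. For the second one, we distinguish two cases.

\emph{Both readings are defined.} The quantity $E$ is linear in the values and gradients. The jet of $\Theta$ at $q$ contributes to $E(P,P')$ and $E(P',P)$ respectively $\omega r^2\rho^2$ times
\begin{align*}
\psi(\xi_q)-\psi(\eta_q)+\langle\nabla\psi(\eta_q),\eta_q-\eta_p\rangle&\ge\psi(\xi_q)-\psi(\eta_p),\\
\psi(\eta_q)-\psi(\xi_q)+\langle\nabla\psi(\xi_q),\xi_q-\xi_p\rangle&\ge\psi(\eta_q)-\psi(\xi_p).
\end{align*}
The other contributions come from the jets of $\cB_{U_0}$ and from $(\delta_0,\delta_1)$ in Lemma~\ref{lem:jets}. Using \eqref{eq:margin} and the value of $\omega$,
\[
E\ge\frac\mu2D^2+\frac{nm}{2\mu}r^2\rho^2-Cmr^2\rho^2-C\sqrt m\,r\rho D\ge\frac\mu4D^2 .
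\]

\emph{Only one reading is defined.} Say that $\|\Pi t\|<\tau\rho$, so that $\|\Pi t^i\|\le2\tau\rho$ by \eqref{eq:cluster}. At $p$, we have $\|\xi-a\|\le\Gamma\sqrt r$ and $\|\zeta\|\le C\tau\sqrt m$, so $h$ is the scalar product there. Hence
\[
|\Theta(p)|\le C\tau mr^2\rho^2,\qquad\|\nabla_x\Theta(p)\|\le C\tau\sqrt m\,r\rho,\qquad\|\nabla_y\Theta(p)-rV_a^\top Bs^i\|\le\Gamma r^{3/2}\rho .
\]
We compare with Lemma~\ref{lem:jets}, using \eqref{eq:tail}. The jet $P$ differs from the jet of $\cL_\Lambda$ at $p$ by at most $C\tau mr^2\rho^2$ in value and $C\tau\sqrt m\,r\rho$ in gradient. The case $\|\Pi s\|<\tau\rho$ gives the same bounds with $x$ and $y$ exchanged. Since $r\rho\le12nQD$,
\[
E\ge\Big(\frac\mu4-C\tau mn^2Q^2\Big)D^2=\Big(\frac14-\frac Cn\Big)\mu D^2\ge\frac\mu8D^2 .
\]

This proves \eqref{eq:goal}. Proposition~\ref{prop:interp} gives a $\frac\mu8$-strongly convex-concave function $\cL'$ with a $\Gamma$-Lipschitz gradient. Its saddle point is $p^0(a)$, which has norm at most $2/\mu$, so $\cL'\in\cP_K$. The answers are correct for $\cL'$ by Lemma~\ref{lem:run}(i). As $\rho_0\ge1/2$, the first inequality of \eqref{eq:goal} with $q=\hat z$ gives $\|\hat z-p^0(a)\|\ge r/\Gamma>1/K$.
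\end{proof}

\section{Lower bound on the cost of a reformulation}

\begin{theorem}\label{thm:main}
There are absolute constants $c>0$ and $K_0$ such that, for all $K\ge K_0$, every reformulation of $\cP_K$ has cost at least $K^c$.
\end{theorem}
\begin{proof}
A reformulation remains one if we increase $n$ or decrease $K$. So it is enough to contradict the assumption of the previous section, where $K=n^{c_2}$ and $n$ is large.

We perform $n$ consecutive runs at nested boxes $\cA^0\supset\dots\supset\cA^{n-1}$, starting from the empty list. The box $\cA^0$ contains all the candidates, and $\cA^k$ will have exactly $k$ fixed blocks. Let $\ell_k$ be the affine function returned by the run at $\cA^k$, and put
\[
\Delta_k=\ell_k(w_{\cA^k})-u-2 .
\]
If $\Lambda$ is the list after any of these runs, Lemmas~\ref{lem:adv} and~\ref{lem:run}(i) show that all the answers given so far are correct for the same function $\cL_\Lambda\in\cP_K$. In particular, $\Delta_k\le2^{n+1}$.

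From a block that remains free, we shall only remove bundles that contain a used index. Each block has at most $S$ such bundles, so a free block keeps at least $Q-S\ge4nS$ bundles. Consequently, the proportion of candidates that do not survive a run is at most $nS/(4nS)=1/4$.

\emph{The first run.} Take a survivor and the function $\cL'$ of Lemma~\ref{lem:surv}. The point $\hat z$ is not within $1/K$ of its saddle point. So (R2) and Lemma~\ref{lem:cert}(ii) give
\[
\Phi_{\cL'}(w_{\cA^0})>\inf\Phi_{\cL'}+10\ge u+9 .
\]
By (R1), we have $\Delta_0\ge6$.

\emph{From one run to the next.} Suppose that $\Delta_k\ge6$. For each survivor $a$ of the run at $\cA^k$, we apply (R1) and Lemma~\ref{lem:cert}(ii) to its own function $\cL'$, and we obtain
\[
\ell_k(w_a)\le\Phi_{\cL'}(w_a)\le u+2 .
\]
We classify the other candidates by the first free block in which their bundle contains a used index, and by that bundle. Each class is a box with one more fixed block. Because $\ell_k$ is affine, $\Delta_k$ is the average of $\ell_k(w_a)-u-2$ over $\cA^k$. The survivors contribute at most $0$ and the classes have total weight at most $1/4$. So one class, which we take as $\cA^{k+1}$, satisfies
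\[
\ell_k(w_{\cA^{k+1}})-u-2\ge4\Delta_k .
\]
Let $\Lambda$ be the list after the run at $\cA^{k+1}$. We use (R1) for $\cL_\Lambda$ in both runs:
\[
\ell_{k+1}(w_{\cA^{k+1}})\ge\Phi_{\cL_\Lambda}(w_{\cA^{k+1}})-1\ge\ell_k(w_{\cA^{k+1}})-1 .
\]
Hence $\Delta_{k+1}\ge4\Delta_k-1\ge2\Delta_k$. We arrive at $\Delta_{n-1}\ge3\cdot2^n$, which contradicts $\Delta_{n-1}\le2^{n+1}$.
\end{proof}

The bound passes to larger classes and weaker oracles, and so to monotone variational inequalities. Rescaling also gives a version without strong convexity. Consider convex-concave functions with a $1$-Lipschitz gradient and a saddle point in the unit ball. For small $\epsilon$, a reformulation that guarantees $\|\nabla\cL(\hat z)\|\le\epsilon$ has cost at least $\epsilon^{-c'}$, where $c'>0$ is an absolute constant.

\section{Conclusion}

With a linear coupling and proximal operators, a saddle point problem is exactly a smooth convex minimization problem with cheap gradients. With a general smooth coupling, no choice of variables achieves this, even approximately. A merit function that is cheap to evaluate to moderate precision, such as $G_\beta$ for large $\beta$, has to give up convexity, and auxiliary variables cannot restore it.

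We did not optimize the exponent $c$, which is small, and the true cost lies between $K^c$ and $O(K\log K)$. The theorem concerns deterministic oracles whose cost does not depend on the dimension, and it uses (R3). It also concerns a single minimization problem. It remains open whether a short adaptive sequence of cheap convex problems, as in the augmented Lagrangian method, can solve every smooth convex-concave problem.

\end{document}
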